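\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}_d}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf On the eigenvalue decay of kernels for rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Mallows kernel on rankings of $d$ items is universal: all of its
$d!$ eigenvalues are positive. Its statistical behavior depends on how fast
these eigenvalues decay. We determine the decay, to leading order in the
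exponent, at every bandwidth $d^{-\alpha}$ with $\alpha>0$. For $\alpha\ge1$,
the eigenvalue of index $(d!)^x$ is $(d!)^{-E+o(1)}$ times the largest one,
where
\[
E=\alpha x+\tfrac12\sum_{h\ge0}\bigl(x-1+2^{-h}\bigr)_+ .
\]
The spectrum thus follows a power law whose slope changes infinitely often.
For $\alpha>1$ we also find the exact decay exponent at all smaller indices
that are superpolynomial in $d$. The formula above extends to polynomial
kernels of degree proportional to $d$. As consequences, we obtain the minimax
exponents for regression and two-sample testing over the Mallows function
class at superpolynomial sample sizes, and show that kernel ridge regression
attains the former at the usual bandwidth.
\end{abstract}

\section{Introduction}

In many datasets, each individual is described by an ordering of $d$ items. A
survey respondent orders sources of news, and a tissue sample orders genes by
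their expression level. One would like to predict a response from the
ordering, or to decide whether two populations order the items differently,
without a parametric model. \citet{JV} showed that the Kendall and Mallows
kernels make such tasks computationally easy. \citet{MRWJR} then studied what
these kernels can represent. They proved that the Kendall kernel has rank
$\binom d2$, that the Mallows kernel is universal, and that polynomial kernels
of degree $d-1$ are already universal.

Universality does not say how much data is needed. How does the prediction
error fall with the sample size $n$? How small a difference between two
populations can be detected? The answers depend on the decay of the
eigenvalues of the kernel. \citet{MRWJR} give this as the motivation for their
Fourier analysis, and they leave the finer spectral properties of the Mallows
and polynomial kernels open. In this paper we determine the decay.
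Table~\ref{tab} shows part of the answer at the bandwidth $\nu\asymp d^{-2}$,
which the median heuristic selects for uniformly distributed rankings.

\begin{table}[h!]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
Size of $j$ or $n$ & $j$-th eigenvalue & Regression risk & Squared testing radius\\\hline\hline
$\exp(d^\gamma)$, $0<\gamma\le\frac12$ & $j^{-(2-\gamma)/(2-2\gamma)}$ &
 $n^{-(2-\gamma)/(4-3\gamma)}$ & $n^{-(2-\gamma)/(3-2\gamma)}$\\\hline
$\exp(d^\gamma)$, $\frac12\le\gamma\le1$ & $j^{-(4+\gamma)/(4-2\gamma)}$ &
 $n^{-(4+\gamma)/(8-\gamma)}$ & $n^{-(4+\gamma)/6}$\\\hline
$(d!)^x$, $0<x\le\frac12$ & $j^{-5/2}$ & $n^{-5/7}$ & $n^{-5/6}$\\\hline
\end{tabular}
\caption{Eigenvalues and minimax rates for the Mallows kernel with
$\nu\asymp d^{-2}$. Each exponent is exact up to $o(1)$ as $d\to\infty$.}
\label{tab}
\end{table}

\subsection{Spectra of kernels on the symmetric group}

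A bi-invariant kernel on the symmetric group has scalar Fourier matrices, so
its eigenvalues are given by characters. The Mallows kernel is only
right-invariant, and no diagonalization of it is known. Its linear part is the
matrix of inversion numbers, which has an explicit integer spectrum
\citep{RSW}.

The Gram matrix of the Mallows kernel also arises in physics and in the theory
of hyperplane arrangements. Its determinant was computed by \citet{Zagier} and
\citet{Varchenko}. Its strict positivity was proved by \citet{Zagier} and
\citet{BS}, and \citet{Boz98} bounded its smallest eigenvalue below by a
quantity exponential in $d$. \citet{HS} studied its singularities at roots of
unity. The work closest to ours is that of \citet{DH} on its Smith normal
form. It gives the orders to which the eigenvalues vanish as $\nu\to0$ with
$d$ fixed. These orders account for the term $\alpha x$ in our formula. The
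other term is the size of the leading coefficients, which a fixed-$d$ analysis
treats as constants. The determinant gives the geometric mean of the
eigenvalues, which corresponds to the single point $x=1$. We are not aware of
an earlier decay law for growing $d$.

\subsection{Contributions}

Section~\ref{SecBack} sets up notation, and Section~\ref{SecMain} states our
two main results. Theorem~\ref{ThmBulk} gives the eigenvalue of index $(d!)^x$
for every $x\in[0,1]$ and every polynomially small bandwidth.
Theorem~\ref{ThmTop} resolves the indices of size $(d!)^{o(1)}$, where three
different families of functions compete. In Section~\ref{SecPoly} we isolate
the property of the kernel that is responsible for Theorem~\ref{ThmBulk}, and
deduce the same law for polynomial kernels. Section~\ref{SecStat} converts the
spectrum into minimax rates. The proofs are in the appendix.

\section{Background on the Mallows kernel}
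\label{SecBack}

\paragraph{Rankings and kernels.} A ranking is a permutation $\sigma\in\Sd$,
with $\sigma(a)$ the rank of item $a$. Let $n_d(\sigma,\pi)$ be the number of
pairs of items that $\sigma$ and $\pi$ order differently. The Kendall kernel
is $k_\tau=1-2n_d/\binom d2$. The Mallows kernel with bandwidth $\nu>0$ is
\[
k_\nu(\sigma,\pi)=q^{\,n_d(\sigma,\pi)},\qquad q=e^{-\nu}.
\]
Each row of its Gram matrix sums to $Z_d=\prod_{i=1}^d(1+q+\dots+q^{i-1})$. We
write $N=d!$ and $\kappa_d=Z_d/N$.

\paragraph{Eigenvalues.} Unless stated otherwise, inner products and integral
operators refer to the uniform probability measure on $\Sd$. We write
$\mu_j(S)$ for the $j$-th largest eigenvalue of an operator $S$, counted with
multiplicity. The integral operator of $k_\nu$ has largest eigenvalue
$\kappa_d$, attained by the constants. Dividing by $\kappa_d$ gives the
stochastic matrix $T=[k_\nu(\sigma,\pi)/Z_d]$, and our object of study is
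\[
1=\mu_1>\mu_2\ge\dots\ge\mu_N>0,\qquad \mu_j:=\mu_j(T).
\]
Equivalently, this list consists of the eigenvalues of all the Fourier
matrices $\widehat k_\nu(\rho_\lambda)/Z_d$, each repeated
$d_\lambda=\dim\rho_\lambda$ times.

\paragraph{Feature map.} For a graph $G$ on the items, identified with its set
of edges, let
\[
\chi_G(\sigma)=\prod_{\{a<b\}\in G}\sign\bigl(\sigma(b)-\sigma(a)\bigr).
\]
Put $t=(1-q)/2$. The factor of $k_\nu$ coming from a pair $e$ equals
$1-t+t\chi_e(\sigma)\chi_e(\pi)$. Multiplying these factors gives
\begin{equation}\label{EqFeature}
k_\nu(\sigma,\pi)=\EE\bigl[\chi_G(\sigma)\chi_G(\pi)\bigr],
\end{equation}
where $G$ contains each pair independently with probability $t$. This is the
feature map of \citet{MRWJR}, read as an average over a random graph.

\paragraph{Asymptotics.} Our statements concern arbitrary sequences of
parameters along which $d\to\infty$. We write $u\ll v$ for $u=o(v)$, and
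$u_+=\max\{u,0\}$. Since $N=d^{\,d+o(d)}$, factors of the form
$(\log d)^{O(d)}$ are $N^{o(1)}$.

\section{Eigenvalues of the Mallows kernel}
\label{SecMain}

Let $x_h=1-2^{-h}$ for $h=0,1,2,\dots$, and for $x\in[0,1]$ define
\begin{equation}\label{EqPsi}
\Psi(x)=\frac12\sum_{h\ge0}(x-x_h)_+
=\sup_{h\ge0}\Bigl\{1-2^{-h}-\frac h2(1-x)\Bigr\}.
\end{equation}
This function is continuous and convex, it is affine between consecutive
points $x_h$, and $\Psi(1)=1$. Set
\[
E_\alpha(x)=\alpha x+\Psi(x)\quad(\alpha\ge1),\qquad
E_\alpha(x)=\alpha\,E_1\Bigl(\frac{(x-1+\alpha)_+}{\alpha}\Bigr)\quad(0<\alpha<1).
\]

\begin{theorem}\label{ThmBulk}
Let $\alpha>0$ and $x\in[0,1]$. If $\nu=d^{-\alpha+o(1)}$ and the index
$j\le N$ satisfies $j=N^{x+o(1)}$, then
\[
\mu_j=N^{-E_\alpha(x)+o(1)}.
\]
\end{theorem}

For $\alpha\ge1$, a log-log plot of the spectrum therefore converges to a
polygon with infinitely many sides. Its slope is $-(\alpha+\frac12)$ up to the
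index $N^{1/2}$, then $-(\alpha+1)$ up to $N^{3/4}$, then $-(\alpha+\frac32)$
up to $N^{7/8}$, and so on. The corners have a concrete origin. We obtain the
one at $N^{x_h}$ from features $\chi_G$ in which the items are divided into
groups of size $2^h$, and the edges in each group are the matches of a
knockout tournament. For $\alpha<1$ the spectrum is flat on this scale up to
the index $N^{1-\alpha}$, and a rescaled copy of the polygon for $\alpha=1$
follows.

At $x=0$, Theorem~\ref{ThmBulk} says only that $\mu_j=N^{-o(1)}$. The next
result describes this part of the spectrum. For $\alpha>1$ and
$\gamma\in[0,1]$, let
\begin{equation}\label{EqS}
s_\alpha(\gamma)=\min\Bigl\{\frac{\alpha-1}{1-\gamma},\;
\frac{\alpha-\gamma}{2-2\gamma},\;\frac{\alpha+\gamma/2}{2-\gamma}\Bigr\},
\end{equation}
where the first two terms are $+\infty$ at $\gamma=1$. The function $s_\alpha$
is continuous and increasing.

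\begin{theorem}\label{ThmTop}
Let $\nu=d^{-\alpha+o(1)}$ with $\alpha>1$. If $\log d\ll\log j\ll d\log d$
and $\log j=d^{\gamma+o(1)}$, then
\[
\mu_j=j^{-s_\alpha(\gamma)+o(1)}.
\]
\end{theorem}

Each term in \eqref{EqS} comes from functions of about $d^\gamma$ items. In
the first, these items are compared with the remaining ones. In the second,
they are compared with each other, and only their rough positions matter. In
the third, they are compared with each other at a fine resolution.

Since $s_\alpha(1)=\alpha+\frac12$, the two theorems fit together. For
$\alpha>1$ they determine $\log\mu_j$ up to a factor $1+o(1)$ at every
superpolynomial index. The Mallows kernel is often likened to the Gaussian
kernel, whose eigenvalues on a fixed compact domain decay faster than any
power. In contrast, for $\nu\asymp d^{-2}$ the ratio $\log(1/\mu_j)/\log j$
only grows from $1$ to $3$ over this whole range.

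\section{Eigenvalues of the polynomial kernels}
\label{SecPoly}

The proof of Theorem~\ref{ThmBulk} uses very little about the random graph in
\eqref{EqFeature}.

\begin{proposition}\label{PropGraph}
Let $G$ be a random graph on $d$ items, and let $K$ be the integral operator
of the kernel $\EE[\chi_G(\sigma)\chi_G(\pi)]$. Let $\alpha\ge1$, and let
$j\le N$ satisfy $j=N^{x+o(1)}$.
\begin{enumerate}
\item[(a)] If $\PP(F\subseteq G)\le d^{-\alpha|F|+o(d)}$ uniformly over
forests $F$, then $\mu_j(K)\le N^{-E_\alpha(x)+o(1)}$. This remains true when
the uniform measure is replaced by any probability measure on $\Sd$.
\item[(b)] If $x<\beta\le1$ and $\PP(G=F)\ge d^{-\alpha|F|-o(d)}$ uniformly
over forests with at most $\beta d$ edges, then
$\mu_j(K)\ge N^{-E_\alpha(x)-o(1)}$.
\end{enumerate}
\end{proposition}

In particular, for $\nu=O(1/d)$ no distribution of the covariates gives the
Mallows kernel a slower decay, on this scale, than the uniform one. The
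proposition also applies to the polynomial kernels introduced by
\citet{MRWJR}.

\begin{corollary}\label{CorPoly}
Let $p/d\to\beta\in(0,\infty)$ and $j=N^{x+o(1)}$. If $x<\min\{\beta,1\}$, the
ratio of the $j$-th eigenvalue to the largest one is $N^{-E_1(x)+o(1)}$ for
the kernel $(1+k_\tau)^p$, and $N^{-E_2(x)+o(1)}$ for the kernel
$(1+k_\tau/p)^p$. If $x>\beta$, it is zero for both kernels when $d$ is large.
\end{corollary}

Thus a polynomial kernel has the spectrum of a Mallows kernel, cut off at the
index $N^{p/d}$.

\section{Minimax rates for regression and testing}
\label{SecStat}

Let $\|\cdot\|_{\mathcal F}$ be the norm of the reproducing kernel Hilbert
space of $k_\nu$, and let
$\mathcal B=\{f:\kappa_d\|f\|_{\mathcal F}^2\le1\}$. This is the smallest
centered ball containing the constant function $1$. Its radius is of constant
order when $\nu=O(d^{-2})$.

\paragraph{Regression.} We observe $n$ independent pairs
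$(\sigma_i,\,f(\sigma_i)+g_i)$, with $\sigma_i$ uniform and $g_i$ an
independent standard normal variable. Let
$R_n=\inf_{\hat f}\sup_{f\in\mathcal B}\EE\|\hat f-f\|^2$.

\paragraph{Two-sample testing.} We observe $n$ rankings from each of two
distributions, whose densities $p_1,p_2$ relative to the uniform measure lie
in $2\mathcal B$. Let $\epsilon_n$ be the infimum of those $\epsilon$ for
which some test of $p_1=p_2$ against $\|p_1-p_2\|\ge\epsilon$ has both
worst-case error probabilities at most $1/4$.

\begin{corollary}\label{CorRates}
Let $\nu=d^{-\alpha+o(1)}$, and let $(\theta,V_n)$ denote either $(1,R_n)$ or
$(\frac12,\epsilon_n^2)$.
\begin{enumerate}
\item[(a)] If $\alpha>1$, $\log d\ll\log n\ll d\log d$ and
$\log n=d^{\gamma+o(1)}$, then $V_n=n^{-s/(s+\theta)+o(1)}$ with
$s=s_\alpha(\gamma)$.
\item[(b)] If $\alpha>0$ and $n=N^{E_\alpha(x)+\theta x+o(1)}$ for some
$x\in(0,1]$ with $E_\alpha(x)>0$, then $V_n=N^{-E_\alpha(x)+o(1)}$.
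\end{enumerate}
If $\nu=O(d^{-2})$, kernel ridge regression with a suitable penalty attains
the regression rate in both cases.
\end{corollary}

The passage from eigenvalues to rates is the classical one for ellipsoids
\citep[see, e.g.,][]{Tsybakov,Baraud}. What is new is the spectrum.

\section{Conclusions}

We have determined the eigenvalue decay of the Mallows and polynomial kernels
to leading order in the exponent, and with it the minimax exponents for two
basic problems with rankings as covariates. The results are asymptotic in $d$,
and the error terms in our proofs decrease slowly. They do not cover indices
or sample sizes of a fixed polynomial order, nor do they resolve the indices
$N^{o(1)}$ when $\alpha\le1$. Our optimal test uses a spectral projection; we
have not determined the power of the unregularized maximum mean discrepancy
test. It would also be interesting to know which irreducible representations
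carry the eigenvalues on each side of the polygon.

\appendix

\section*{Outline}

Appendix~\ref{AppMain} proves Proposition~\ref{PropGraph} and the two
theorems. Appendix~\ref{AppFacts} lists the standard facts (F1)--(F4) used
there. Appendix~\ref{AppMisc} proves the corollaries.

\section{Proofs of main results}
\label{AppMain}

\subsection{Proof of Proposition~\ref{PropGraph}(a)}

We approximate all the functions $\chi_G$ from one small subspace. Number the
ranks from $0$ to $d-1$ and let $L=\lceil\log_2d\rceil$. A \emph{block} of
length $2^l$ is an interval $[i2^l,(i+1)2^l)$ with $i$ an integer. Given
$\sigma$, the \emph{height} of a pair of items is the least
$l\in\{1,\dots,L\}$ such that their ranks lie in one block of length $2^l$.

Given $G$ and $\sigma$, run the algorithm of \citet{Kruskal}. Start from
singletons, and examine the edges of $G$ in order of increasing height, with
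ties broken by a fixed order on pairs. Whenever an edge joins two different
sets, merge them. The merging edges form a forest $F\subseteq G$. Call every
set that occurs during the run a \emph{cluster}. For a cluster $C$, let $b(C)$
be the height of the edge that merges $C$ into a larger cluster, with $b(C)=L$
if there is no such edge. By construction,
\begin{equation}\label{EqKruskal}
\text{$C$ lies in a block of length $2^{b(C)}$, and every edge of $G$ leaving
$C$ has height at least $b(C)$.}
\end{equation}
Let $W(C)$ be the maximum of $\sum_i b(C_i)$ over all partitions of $C$ into
clusters $C_i$. Let $S(C)$ be $b(C)$ plus the total height of the edges of $F$
inside $C$. We will see that a large $W$ makes $\chi_G$ cheap to describe near
$\sigma$, while a small $S$ makes $G$ unlikely. The next lemma relates the
two.

\begin{lemma}\label{LemTree}
For every cluster $C$ and every integer $h\ge0$,
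\[
S(C)\le\frac h2\,W(C)+2^{-h}|C|\,b(C).
\]
\end{lemma}

\begin{proof}
We use induction on $|C|+h$. Write $S,W,b$ for the values at $C$, put
$z=2^{-h}|C|$, and note that $b\le W$. For a singleton and $h=0$ there is
equality. If $z\le\frac12$, then $h\ge1$, and the claim for $h-1$ gives
\[
S\le\tfrac{h-1}2W+2zb\le\tfrac h2W+zb .
\]
In the remaining cases $C$ is formed by merging clusters $C_1,C_2$ at some
height $b'\le b$, so that
\[
S=b-b'+S(C_1)+S(C_2),\qquad W\ge W(C_1)+W(C_2)\ge2b'.
\]
If $z\ge1$, the claim for $C_1,C_2$ with the same $h$ gives
$S\le\frac h2W+b-b'+zb'\le\frac h2W+zb$. If $\frac12<z<1$, then $h\ge1$, and
the claim for $C_1,C_2$ with $h-1$ gives
\[
S\le\tfrac{h-1}2W+zb+\bigl[(1-z)b+(2z-1)b'\bigr].
\]
The bracket is at most $(1-z)W+(z-\frac12)W=\frac12W$.
\end{proof}

Let $W(G,\sigma)$ be the sum of $W(C)$ over the components $C$ of $G$. Fix
$y\in(0,1]$.

\paragraph{The subspace.} A \emph{cell} is the set of rankings consistent with
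the following data:
\begin{itemize}
\item a partition of the items into groups, the order of the items within each
group, and the heights of the pairs that are consecutive within a group;
\item for each group, an integer $b\in\{1,\dots,L\}$, a block of length $2^b$
containing the group, and the half of that block containing each member.
\end{itemize}
The \emph{weight} of the data is the sum of the integers $b$. Let $V$ be the
span of the indicators of the cells of weight at least $ydL$. There are
$\binom{d-1}{c-1}d!/c!\le\binom{d-1}{c-1}2^{L(d-c)}$ partitions into $c$
internally ordered groups. The heights and the integers $b$ can be chosen in
$L^d$ ways, the blocks in at most $2^{Lc-ydL}$ ways, and the halves in $2^d$
ways. Hence
\[
\dim V\le(4L)^d\,2^{(1-y)dL}=N^{1-y+o(1)}.
\]

We claim that $\chi_G\,\indi\{W(G,\cdot)\ge ydL\}\in V$ for every $G$. Given
$\sigma$, take a partition into clusters that attains $W(G,\sigma)$, chosen by
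a rule that depends only on the heights of the edges of $G$. Together with the
integers $b(C)$, it defines a cell of weight $W(G,\sigma)$ containing
$\sigma$. Every ranking in this cell gives each edge of $G$ the same direction
and height as $\sigma$ does. For an edge inside a group, this holds because
its height is the largest height of a consecutive pair between its endpoints.
For an edge of height $l$ between two groups, \eqref{EqKruskal} shows that the
cell determines the block of length $2^{l-1}$ containing each endpoint. It
follows that all rankings in the cell are assigned this same cell. So these
cells partition $\Sd$, and both $\chi_G$ and $W(G,\cdot)$ are constant on
each. This proves the claim.

\paragraph{The error.} By (F1), under any probability measure on $\Sd$,
\begin{equation}\label{EqTail}
\sum_{i>\dim V}\mu_i(K)\le\max_\sigma\PP\bigl(W(G,\sigma)<ydL\bigr).
\end{equation}
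Fix $\sigma$ and $h$, and suppose that $W(G,\sigma)<ydL$. If $F$ has $c$
components, then $cL\le W(G,\sigma)$, so $c<yd$. Summing Lemma~\ref{LemTree}
over the components shows that the total height of $F$ is at most
\[
H_c=\bigl(hy/2+2^{-h}\bigr)dL-cL .
\]
At most $(L+1)^d2^{H_c}$ forests have total height at most $H_c$. Indeed,
after the trees are rooted, each item is either a root or has an edge of some
height $l$ to one of at most $2^l$ possible parents. By a union bound, the
right side of \eqref{EqTail} is at most
\[
\sum_{c<yd}(L+1)^d\,2^{H_c}\,d^{-\alpha(d-c)+o(d)}
\le N^{-\alpha(1-y)-y+hy/2+2^{-h}+o(1)},
\]
where we used $\alpha\ge1$.

If $x=0$, the proposition follows from $\tr K=1$. Otherwise take $y>1-x$. Then
$\dim V\le j/2$ for large $d$, so $\mu_j(K)$ is at most $2/j$ times the last
bound. Letting $y\downarrow1-x$ and optimizing over $h$ gives the exponent
$-\alpha x-\Psi(x)$, by \eqref{EqPsi}. \qed

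\subsection{Proof of Proposition~\ref{PropGraph}(b)}
\label{AppLower}

Fix $h\ge1$, and consider $D=2^hw$ items, with $w\to\infty$. Constants in this
subsection may depend on $h$. Divide the items into $2^h$ \emph{types}
$\tau\in\{0,1\}^h$, with $w$ items of each type. The \emph{level} of a type,
and of its items, is the position of its last $1$; the zero type has level
$0$. The parent of a nonzero type is obtained by changing its last $1$ to $0$.

Let $\mathcal T$ be the family of forests obtained by choosing, for each
nonzero type, a perfect matching between its items and those of its parent
type. Each tree contains one item of each type, and an item of level $i$ has
one child at each level $i'>i$. The forests have $x_hD$ edges, and
$|\mathcal T|=(w!)^{2^h-1}$. The level of an edge is that of the child.

Put $Q_i=\lceil w^{2^{-i}}\rceil$ and $P_i=Q_1\cdots Q_i$, with $P_0=1$. Then
$w^{1-2^{-i}}\le P_i\le2^iw^{1-2^{-i}}$. A \emph{labeling} $\ell$ assigns to
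every item a string of digits in $[Q_1]\times\dots\times[Q_h]$. It is
\emph{compatible} with $F\in\mathcal T$ if, for each $i$, the endpoints of
every edge of level $i$ agree in their first $i$ digits. For a uniformly
random labeling, define the positive semidefinite matrix
\[
\Gamma(F,F')=\PP(\ell\text{ is compatible with both }F\text{ and }F').
\]
There are $2^{i-1}w$ edges of level $i$, so every diagonal entry equals
\begin{equation}\label{EqDiag}
g=\prod_{i=1}^hP_i^{-2^{i-1}w}=e^{-O(D)}\,w^{-(2^h-1-h/2)w}
=e^{-O(D)}\,w^{-\Psi(x_h)D}.
\end{equation}

\begin{lemma}\label{LemGamma}
For large $w$, the matrix $\Gamma$ has at least $3^{-D}|\mathcal T|/16$
eigenvalues that are at least $g/4$.
\end{lemma}

\begin{proof}
Condition a uniform labeling on compatibility with $F$. The $h$ digit
positions remain independent. The $i$-th digit is constant on each component
of the subforest of edges of level at least $i$, and is independent and
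uniform across components. Each such component contains exactly one item of
level $i$. Thus the $i$-th digits of the items of level $i$ are independent
and uniform. The labels of the items of any one type are also independent and
uniform, since these items lie in different trees.

Call $\ell$ \emph{balanced at $i$} if each prefix of length $i$ is shared by
at most $2w/P_i$ items of each type. Call it \emph{balanced} if this holds for
all $0\le i<h$. Since $w/P_i$ grows as a power of $w$, the Chernoff bound
shows that the conditioned labeling is balanced with probability at least
$\frac12$. Define $\Gamma_0$ in the same way as $\Gamma$, with the added
requirement that $\ell$ be balanced. Then $0\preceq\Gamma_0\preceq\Gamma$ and
$\tr\Gamma_0\ge|\mathcal T|g/2$. Moreover,
\[
\sum_{F'}\Gamma_0(F,F')^2\le
g^2\,\EE\bigl[\indi\{\ell\text{ is balanced}\}\,Y\bigr],
\]
where $\ell,\ell'$ are independent labelings conditioned on compatibility with
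$F$, and $Y$ is the number of forests in $\mathcal T$ compatible with both.

Define an \emph{$i$-class} to be a maximal set of items of one type that have
the same first $i$ digits in $\ell$ and the same first $i$ digits in $\ell'$.
A forest is compatible with both labelings exactly when it is obtained from
$F$ by permuting parents within each $i$-class of items of level $i$, for
every $i$. Hence $Y=Y_1\cdots Y_h$, where $Y_i$ is the product of the
factorials of the sizes of these classes.

Condition on the first $i-1$ digits of both labelings, and suppose that $\ell$
is balanced at $i-1$. An $(i-1)$-class of items of level $i$ then has size
$v\le2w/P_{i-1}\le2Q_i^2$. Its members fall independently and uniformly into
$Q_i^2$ boxes, which are its $i$-classes. Adding a member to $l$ earlier ones
multiplies the product of factorials by a factor with conditional mean
$1+l/Q_i^2\le3$. So the conditional mean of $Y_i$ is at most $3^{2^{i-1}w}$.
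Applying this for $i=h,\dots,1$ in turn gives
$\tr\Gamma_0^2\le3^D|\mathcal T|g^2$. The lemma follows from (F2).
\end{proof}

The next lemma finds $\Gamma$ inside the Gram matrix of the features. We
orient every comparison as child minus parent, which changes each $\chi_F$ at
most by a sign.

\begin{lemma}\label{LemGram}
We have $[\ip{\chi_F}{\chi_{F'}}]_{F,F'\in\mathcal T}\succeq9^{-hD}\,\Gamma$.
\end{lemma}

\begin{proof}
Give each item an independent uniform string
$(\ell_1,z_1,\dots,\ell_h,z_h)$, with $\ell_i\in[Q_i]$ and
$z_i\in\{-1,0,1\}$. Ordering the strings lexicographically, with ties broken
at random, produces a uniform ranking. Assign to an item of level $i$ the
weight
\[
z_i\,\indi\{z_{i+1}=\dots=z_h=0\},\qquad\text{where }z_0:=1 .
\]
For a labeling $\ell$, let $f_\ell$ be the product of all the weights, times
the indicator that the random labels equal $\ell$. These random variables are
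orthogonal, and $\EE f_\ell^2\le P_h^{-D}$.

To compute $\EE[f_\ell\chi_F]$, we sum over the variables $z$ of one item at a
time, in order of decreasing level. Consider an item of level $i\ge1$ whose
children have already been summed out. The weight of its parent forces the
parent's $z_i$ to be $0$. Fix the item's $z_1,\dots,z_{i-1}$. If its string
differs from the parent's before the entry $z_i$, the comparison does not
depend on $z_i$, and the terms $z_i=\pm1$ cancel. Otherwise the comparison
equals $z_i$, and the two terms add up to $2$. The second case occurs for
exactly one choice of $z_1,\dots,z_{i-1}$ if the two labels agree in their
first $i$ digits, and for none if they do not. The sum therefore does not
depend on the parent's other variables $z$, and we may continue. We obtain
\[
\EE[f_\ell\chi_F]=2^{D-w}\,3^{-hD}P_h^{-D}\,
\indi\{\ell\text{ is compatible with }F\}.
\]
Bessel's inequality now gives
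$\|\sum_Fc_F\chi_F\|^2\ge9^{-hD}c^\top\Gamma c$ for every vector $c$.
\end{proof}

By the two lemmas and \eqref{EqDiag}, we have a family of forests with $x_hD$
edges whose Gram matrix has at least $D^{x_hD}e^{-O(D)}$ eigenvalues of size
at least $D^{-\Psi(x_h)D}e^{-O(D)}$. The same holds for $h=0$, with the empty
forest alone.

Now take $x'\in(x,\beta)$ of the form $x'=ax_h+(1-a)x_{h+1}$ with $0<a<1$. Use
the family for $h$ on $ad-O(1)$ items, and the family for $h+1$ on
$(1-a)d-O(1)$ other items. The relative orders of the two sets are
independent. Hence the Gram matrix of the unions of one forest from each
family is the Kronecker product of the two Gram matrices. As $\Psi$ is affine
on $[x_h,x_{h+1}]$, this product has at least $N^{x'-o(1)}\ge j$ eigenvalues
of size at least $N^{-\Psi(x')-o(1)}$. Its nonzero eigenvalues are those of
$\sum_F\chi_F\otimes\chi_F$, summed over the unions. Each union has
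$x'd+O(1)$ edges, so
\[
K\succeq N^{-\alpha x'-o(1)}\sum_F\chi_F\otimes\chi_F .
\]
Letting $x'\downarrow x$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThmBulk}}

\paragraph{The smallest eigenvalue.} Let $G'$ contain each pair independently
with probability $1-q$. Then $k_\nu(\sigma,\pi)$ is the probability that
$\sigma$ and $\pi$ agree on all edges of $G'$. For fixed $G'$, the indicator
matrix of agreement is a direct sum of all-ones matrices. A ranking agrees
with no other ranking whenever $G'$ contains its $d-1$ consecutive pairs.
Keeping only these $1\times1$ summands gives
$[k_\nu(\sigma,\pi)]\succeq(1-q)^{d-1}I$. Since
$Z_d\le\min\{N,(1-q)^{-d}\}$,
\[
\mu_N\ge N^{-\alpha-\min\{\alpha,1\}-o(1)}=N^{-E_\alpha(1)-o(1)} .
\]
This is the lower bound for $x=1$. For the other claims, we pass to
subsequences and consider two cases.

\paragraph{The case $\nu d\le2$.} Here $\alpha\ge1$, and
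$e^{-d}\le q^{\binom d2}\le\kappa_d\le1$. The graph in \eqref{EqFeature}
satisfies $\PP(F\subseteq G)=t^{|F|}$ and $\PP(G=F)\ge t^{|F|}e^{-O(d)}$, with
$t=d^{-\alpha+o(1)}$. Proposition~\ref{PropGraph}, with $\beta=1$, gives the
theorem.

\paragraph{The case $\nu d>2$.} Here $\alpha\le1$. Split the ranks into
$\lceil\nu d\rceil$ intervals whose lengths $D_i$ differ by at most one. For
large $d$ we have $\frac12\le\nu D_i\le2$. Let $H$ be the subgroup preserving
each interval, so that $|H|=N^{\alpha+o(1)}$. Put $Z_H=\prod_iZ_{D_i}$ and
\[
T_H(\sigma,\pi)=k_\nu(\sigma,\pi)\,\indi\{\sigma\pi^{-1}\in H\}/Z_H .
\]
This matrix is a direct sum, over the $N/|H|$ cosets, of copies of
$T^\otimes=\bigotimes_iT^{(i)}$. Here $T^{(i)}$ is the matrix $T$ for $D_i$
items.

We first find the spectrum of $T_H$. The previous case applies to each
$T^{(i)}$, with $\alpha=1$. By compactness of $[0,1]$, its error term is
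uniform in the index. We claim that
\begin{equation}\label{EqTensor}
\mu_l(T^\otimes)=|H|^{-E_1(y)+o(1)}\qquad\text{when }l=|H|^{y+o(1)} .
\end{equation}
For the lower bound, write $l=|H|^{y'}$ and take products of the largest
$\lceil(D_i!)^{y'}\rceil$ eigenvalues of the factors. For the upper bound,
\eqref{EqPsi} expresses $E_1$ as a supremum of affine functions $sy-c$ with
$s\ge1$. For each of them we have $\mu_l(T^{(i)})\le l^{-s}(D_i!)^{c+o(1)}$,
and hence $\tr[(T^{(i)})^{1/s}]\le(D_i!)^{c/s+o(1)}$. These traces multiply,
so $l\,\mu_l(T^\otimes)^{1/s}\le|H|^{c/s+o(1)}$. This proves
\eqref{EqTensor}. Taking account of the multiplicity
$N/|H|=N^{1-\alpha+o(1)}$, we get $\mu_j(T_H)=N^{-E_\alpha(x)+o(1)}$.

It remains to compare $T$ with $T_H$. The upper comparison is a standard
argument for $q$-Fock spaces \citep[see][]{Boz99}. Every permutation factors
uniquely as an element of $H$ times a minimal coset representative, and the
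numbers of inversions add. Thus $T=T_HU$ for a stochastic matrix $U$. The
positive semidefinite matrix $B=T_H^{-1/2}TT_H^{-1/2}$ is similar to $U$, so
$B\preceq I$. Therefore $\mu_j(T)\le\mu_j(T_H)$.

For the reverse direction, let $\zeta=Z_H/Z_d$. Since
$Z_{D_i}\ge D_i!\,e^{-D_i}$ and $Z_d\le(1-q)^{-d}$, we have
$\zeta\ge e^{-O(d)}$. Choose an orthonormal eigenbasis of $T_H$ in which each
vector is supported on one coset. Within a coset, $T$ equals $\zeta T_H$, so
all diagonal entries of $B$ in this basis equal $\zeta$. The compression of
$B$ to the first $l$ eigenvectors has trace $\zeta l$ and spectrum in $[0,1]$.
It therefore has at least $\zeta l/2$ eigenvalues that are at least $\zeta/2$.
By the min-max principle,
\[
\mu_{\lceil\zeta l/2\rceil}(T)\ge\tfrac\zeta2\,\mu_l(T_H).
\]
For $x<1$ we take $l=\lceil2j/\zeta\rceil=N^{x+o(1)}$, which completes the
proof. \qed

\subsection{Proof of Theorem~\ref{ThmTop}}

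Here $\nu d\to0$. Errors of size $e^{O(d)}$ are no longer negligible, so we
expand only part of the kernel. For a set $A$ of items, let $\mathcal E_A$ be
the set of pairs that meet $A$. Let $k_{A^c}$ be the Mallows kernel of the
relative orders of the other items. As in \eqref{EqFeature},
\begin{equation}\label{EqPartial}
k_\nu(\sigma,\pi)=k_{A^c}(\sigma,\pi)\sum_{G\subseteq\mathcal E_A}
t^{|G|}(1-t)^{|\mathcal E_A|-|G|}\,\chi_G(\sigma)\chi_G(\pi).
\end{equation}
The product formula for $Z_d$ gives
$1\le\kappa_{d-|A|}/\kappa_d\le e^{|A|\nu d}$.

\subsubsection*{Lower bound}

Generate the ranking by sorting independent uniform variables
$\xi_1,\dots,\xi_d\in[0,1]$. We may then regard $T$ as an operator on
$L^2([0,1]^d)$ with the same nonzero eigenvalues.

\begin{lemma}\label{LemTwin}
Let $A,A'$ be disjoint sets of $m\le d/4$ items each. Let $V$ be a space of
functions of $(\xi_a)_{a\in A}$ that have mean zero in each variable. Suppose
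that
\[
\sum_Gt^{|G|}\ip f{\chi_G}^2\ge u\|f\|^2\qquad\text{for all }f\in V,
\]
where the sum is over the graphs $G\subseteq\mathcal E_A$ that do not touch
$A'$. Then, for large $d$, we have $\mu_l\ge3^{-m}u$ for all
$l\le(d/3m)^m\dim V$.
\end{lemma}

\begin{proof}
Choose $\lfloor d/2\rfloor$ disjoint transpositions of the items, of which
$\tau_1,\dots,\tau_m$ match $A$ with $A'$. For $f\in V$, let
$\tilde f=\prod_{i\le m}(1-\tau_i)f$. The mean-zero assumption gives
$\|\tilde f\|^2=2^m\|f\|^2$, and $\ip{\tilde f}{\chi_G}=\ip f{\chi_G}$ for the
graphs in the sum. The kernel $k_{A^c}-\kappa_{d-m}$ is positive semidefinite,
so \eqref{EqPartial} yields
\[
\ip{\tilde f}{T\tilde f}\ge(1-t)^{md}u\|f\|^2\ge3^{-m}u\|\tilde f\|^2 .
\]
The functions $\tilde f$ lie in a joint eigenspace of the transpositions, with
exactly $m$ signs equal to $-1$. There are
$\binom{\lfloor d/2\rfloor}m\ge(d/3m)^m$ such eigenspaces, and they are
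orthogonal. Since $T$ commutes with relabeling the items, it preserves each of
them and has the same spectrum on each.
\end{proof}

We apply the lemma in three ways, writing $c>0$ for absolute constants. Let
$\phi(\xi)=\sqrt2\sin2\pi\xi$ and $\psi(\xi)=\sqrt2\cos2\pi\xi$. The integrals
of $\sign(\xi-\xi')$ against $\phi(\xi)$ and against $\phi(\xi)\psi(\xi')$
have absolute values $\sqrt2/\pi$ and $1/\pi$.

\begin{enumerate}
\item[(i)] Let $V$ be spanned by $\prod_{a\in A}\phi(\xi_a)$. There are at
least $(d/4)^m$ matchings of $A$ into the items outside $A\cup A'$. They give
$u=(c\nu d)^m$.
\item[(ii)] Let $m=2w$, and split $A$ into halves. Let $V$ be spanned by the
product of $\phi(\xi_a)$ over the first half and $\psi(\xi_a)$ over the
second. The $w!$ perfect matchings between the halves give $u=(c\nu w)^w$.
\item[(iii)] In (ii), divide $[0,1]$ into $Q=\lceil\sqrt w\rceil$ equal
intervals. For $\ell\in[Q]^A$, rescale the factor of each item $a$ so that it
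is supported on interval $\ell(a)$ and has norm one. The resulting products
$f_\ell$ are orthonormal. For a matching $F$ between the halves,
$\ip{f_\ell}{\chi_F}$ equals $\pm(\pi Q)^{-w}$ if $\ell$ is constant on each
edge, with a sign depending only on $F$, and vanishes otherwise. So on the
span of the $f_\ell$, the form $\sum_F\ip f{\chi_F}^2$ has the nonzero
eigenvalues of $\pi^{-2w}\Gamma$, where $\Gamma$ is the matrix of
Section~\ref{AppLower} for $h=1$. Lemma~\ref{LemGamma} gives a subspace with
$\dim V\ge(cw)^w$ and $u=(c\nu/\sqrt w)^w$.
\end{enumerate}

If $m=d^{\gamma+o(1)}$, then up to factors $d^{o(m)}$ the three constructions
give the following.
\begin{center}
\begin{tabular}{c|ccc}
 & (i) & (ii) & (iii)\\\hline
\rule{0pt}{13pt}number of eigenvalues & $d^{(1-\gamma)m}$ &
 $d^{(2-2\gamma)w}$ & $d^{(2-\gamma)w}$\\
lower bound on their size & $d^{-(\alpha-1)m}$ & $d^{-(\alpha-\gamma)w}$ &
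 $d^{-(\alpha+\gamma/2)w}$
\end{tabular}
\end{center}
We use (i) and (ii) only when $\gamma<1$. In each case we can choose an even
$m\asymp\log j/\log d$ for which the number of eigenvalues is at least $j$ and
is $j^{1+o(1)}$. By the assumptions on $j$, this $m$ tends to infinity, is
$o(d)$, and equals $d^{\gamma+o(1)}$. The three columns then give the three
terms of \eqref{EqS}, so $\mu_j\ge j^{-s_\alpha(\gamma)-o(1)}$.

\subsubsection*{Upper bound}

For $1\le m<d$, let $M=\min\{2m,d\}$ and fix a set $A$ of $M$ items. Consider
the functions invariant under relabeling the items of $A^c$. Let $V_m$ be the
sum of their isotypic components, under relabeling of $A$, whose partitions
have first row at most $M-m$. The operator $T$ preserves $V_m$. If $N_m(u)$
counts its eigenvalues on $V_m$ that are at least $u$, then (F4) gives
\begin{equation}\label{EqLevels}
\#\{l:\mu_l\ge u\}\le1+\sum_{m=1}^{d-1}\binom dmN_m(u).
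\end{equation}

\begin{lemma}\label{LemLevel}
Let $\gamma_0\in[0,1)$ and $0<s<s_\alpha(\gamma_0)$. There is $\varepsilon>0$
such that, for large $d$, all $m\ge d^{\gamma_0}$ and all $l$,
\[
\mu_l(T|_{V_m})\le d^{-\varepsilon m}\Bigl(l\binom dm\Bigr)^{-s}.
\]
\end{lemma}

\begin{proof}
\emph{Fixing the order of the other items.} Let $X$ be the set of rankings in
which the items of $A^c$ appear in one fixed order. Restriction to $X$, with
its uniform measure, is an isometry on $V_m$. Let $f\in V_m$. Since $k_{A^c}$
has largest eigenvalue $\kappa_{d-M}$, equation \eqref{EqPartial} gives
\[
\ip f{Tf}\le\frac{\kappa_{d-M}}{\kappa_d}\;
\EE\sum_{G\subseteq\mathcal E_A}t^{|G|}\,
\EE\bigl[f\chi_G\mid\text{order of }A^c\bigr]^2 .
\]
By symmetry, the sum does not depend on the order of $A^c$, so we may evaluate
it on $X$. If $G$ touches fewer than $m$ items of $A$, then $\chi_G$ is
invariant under all permutations of some $M-m+1$ items of $A$. By (F3) it is
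then orthogonal to $f$ in $L^2(X)$. Let $\mathcal G$ be the set of remaining
graphs. For large $d$ we conclude that
\begin{equation}\label{EqFrozen}
\mu_l(T|_{V_m})\le2^m\mu_l(S),\qquad
S=\sum_{G\in\mathcal G}t^{|G|}\,\chi_G\otimes\chi_G\ \text{ on }L^2(X).
\end{equation}

\emph{Depths of edges.} Call a pair \emph{internal} if it lies in $A$, and
\emph{crossing} if exactly one of its items does. Fix $\sigma\in X$. For
$a\in A$, let $y_a$ be the number of items of $A$ ranked before $a$, written
with $\lceil\log_2M\rceil$ binary digits. Let $y'_a$ be twice the number of
items of $A^c$ ranked before $a$, written with $L=\lceil\log_22d\rceil$
digits. An internal pair $\{a,b\}$ is ordered by comparing $y_a$ with $y_b$.
The pair formed by $a$ and the $i$-th item of $A^c$ is ordered by comparing
$y'_a$ with $2i-1$. In either case, the \emph{depth} $\delta_e$ of the pair
$e$ is the position, from the left, of the first digit in which the two
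numbers differ. An item of $A$ lies in at most $2M2^{-\delta}$ internal pairs
and at most $4d2^{-\delta}$ crossing pairs of depth $\delta$.

\emph{Two ways to describe a feature.} If $G$ has $c_1$ crossing edges and
$c_2$ internal edges, put
\[
J_1(G)=d^{c_1}M^{c_2},\qquad J_2(G,\sigma)=\prod_{e\in G}4^{\delta_e}.
\]
For $J\ge1$, we claim that the functions $\chi_G\indi\{\min(J_1,J_2)\le J\}$
span a space of dimension at most $\Lambda^mJ$, where $\Lambda=O(L^4)$. The
number of graphs with $J_1(G)\le J$ is at most
\[
\sum_{d^{c_1}M^{c_2}\le J}\frac{(Md)^{c_1}M^{2c_2}}{c_1!\,c_2!}\le e^{2M}J .
\]
For any other $G$, and for each $\sigma$, record the leading digits of $y_a$
up to the largest depth of an internal edge of $G$ at $a$. Do the same for
$y'_a$ and the crossing edges. The record determines the direction and depth
of every edge of $G$. Hence the sets of rankings consistent with the various
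records partition $X$, and $\chi_G$ and $J_2$ are constant on each. If
$J_2\le J$, the record has at most $2\sum_e\delta_e\le\log_2J$ digits. Over
all $G$, there are at most $(L+1)^{2M}J$ such records. This proves the claim.

\emph{The error.} Let $r=(s-1)_+$, $r_1=(s-\frac32)_+$ and
$r_2=r-r_1\in[0,\frac12]$. By (F1),
\begin{equation}\label{EqMoment}
\sum_{l>\Lambda^mJ}\mu_l(S)\le J^{-r}\Omega,\qquad
\Omega=\max_{\sigma\in X}\sum_{G\in\mathcal G}t^{|G|}J_1^{r_1}J_2^{r_2}.
\end{equation}
We also have $\tr S\le\Omega$. The summand in $\Omega$ is a product of edge
weights. Since $4^{r_2\delta}\le2^\delta$, the weights of the crossing pairs
at one item of $A$ sum to at most $4Ltd^{1+r_1}$. Those of the internal pairs
sum to at most $2LtM^{1+r_1}$.

Write $m=d^{\,g}$. For all $g\in[\gamma_0,1]$, the inequality $s<s_\alpha(g)$
and $\alpha>1$ imply
\[
\alpha-1-r_1>s(1-g)\qquad\text{and}\qquad\alpha-g(1+r_1)>2s(1-g).
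\]
For $s\le\frac32$ these come from the first two terms of \eqref{EqS}. For
$s>\frac32$ they read $\alpha+\frac12>s(2-g)$ and $\alpha+\frac g2>s(2-g)$,
and both follow from the third term. By compactness there is $\varepsilon>0$
such that, for large $d$, the two sums of weights are at most $\eta$ and
$\eta^2$, where $\eta=(m/d)^sd^{-2\varepsilon}\le1$. Every $G\in\mathcal G$
has $c_1+2c_2\ge m$, so
\[
\Omega\le\sum_{c_1+2c_2\ge m}\frac{(M\eta)^{c_1}(M\eta^2)^{c_2}}{c_1!\,c_2!}
\le e^{2M}\eta^m .
\]
Use \eqref{EqMoment} with $J=l/(2\Lambda^m)$ if this number is at least one,
and the bound on the trace otherwise. In both cases,
\[
\mu_l(S)\le2\,(2\Lambda^m)^r\,e^{2M}\eta^m\,l^{-1-r}.
\]
Since $1+r\ge s$, $\binom dm\le(ed/m)^m$ and $\Lambda=d^{o(1)}$, the lemma
follows from \eqref{EqFrozen}.
\end{proof}

Take $\gamma_0<\gamma$ if $\gamma>0$, and $\gamma_0=0$ otherwise. Apply
\eqref{EqLevels} with $u=\mu_j$. Since $N_m(u)\le|X|\le d^{2m}$, the terms
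with $m<d^{\gamma_0}$ contribute $o(j)$; there are none if $\gamma=0$. By
Lemma~\ref{LemLevel}, the other terms contribute at most
$\sum_{m\ge1}d^{-\varepsilon m/s}u^{-1/s}\le u^{-1/s}$. Hence
$\mu_j\le(j/2)^{-s}$ for large $d$. By continuity of $s_\alpha$, we may take
$s$ arbitrarily close to $s_\alpha(\gamma)$. This completes the proof of
Theorem~\ref{ThmTop}. \qed

\section{Background in linear algebra and representation theory}
\label{AppFacts}

\paragraph{(F1)} If $S=\sum_Gc_G\,f_G\otimes f_G$ with $c_G\ge0$, and $V$ is a
subspace, then
\[
\sum_{i>\dim V}\mu_i(S)\le\sum_Gc_G\operatorname{dist}(f_G,V)^2 .
\]
Indeed, the right side is the trace of the compression of $S$ to $V^\perp$.

\paragraph{(F2)} A positive semidefinite matrix $S$ of order $v$ with
$\tr S\ge vu$ has at least $(vu/2)^2/\tr S^2$ eigenvalues that are at least
$u/2$. These eigenvalues sum to at least $vu/2$, and the Cauchy--Schwarz
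inequality applies.

\paragraph{(F3)} If the irreducible representation of $\mathbb S_M$ indexed by
$\lambda$ has a nonzero vector fixed by $\mathbb S_i$, then $\lambda_1\ge i$.
This is a case of Young's rule \citep{Sagan}.

\paragraph{(F4)} Under relabeling of the items, each eigenspace of $T$ is a
sum of irreducible representations. The trivial one occurs only once in all.
Consider a copy of $\lambda=(d-m,\bar\lambda)$ with $m\ge1$. Choosing the
entries below the first row of a standard tableau shows that
$d_\lambda\le\binom dmd_{\bar\lambda}$. For $M=\min\{2m,d\}$, the sequence
$(M-m,\bar\lambda)$ is a partition. By Pieri's rule, it occurs among the
$\mathbb S_{d-M}$-invariant vectors of $\lambda$, and its dimension is at
least $d_{\bar\lambda}$. So the copy meets $V_m$ in dimension at least
$d_\lambda/\binom dm$, which gives \eqref{EqLevels}.

\section{Miscellaneous proofs}
\label{AppMisc}

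\subsection{Proof of Corollary~\ref{CorPoly}}

The two kernels are proportional to $(1-\omega+\omega k_\tau)^p$, with
$\omega=\frac12$ and $\omega=1/(p+1)$ respectively. This kernel equals
$\EE[\chi_G(\sigma)\chi_G(\pi)]$, where $G$ is built from the empty graph in
$p$ independent steps. Each step, with probability $\omega$, toggles a
uniformly chosen pair. For a forest $F$,
\[
\PP(F\subseteq G)\le\Bigl(\frac{p\omega}{\binom d2}\Bigr)^{|F|},\qquad
\PP(G=F)\ge2^{-p}\Bigl(\frac{p\omega}{e\binom d2}\Bigr)^{|F|}
\quad\text{if }|F|\le p .
\]
So Proposition~\ref{PropGraph} applies, with $\alpha=1$ and $\alpha=2$
respectively. The case $x=0$ shows that the largest eigenvalue is $N^{-o(1)}$.
Finally, the rank is at most the number of graphs with at most $p$ edges,
which is at most $(ed^2/p)^p=N^{\beta+o(1)}$. \qed

\subsection{Proof of Corollary~\ref{CorRates}}

Let $r=\max_j\min\{\mu_j,j^\theta/n\}$. For any index $j_0$, the number $r$
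lies between $\mu_{j_0}$ and $j_0^\theta/n$. Take
$j_0=\lceil n^{1/(s+\theta)}\rceil$ in case (a) and $j_0=\lceil N^x\rceil$ in
case (b). Theorems~\ref{ThmBulk} and~\ref{ThmTop} show that $r$ has the
claimed size. In particular, $1/n<r<1/\log N$ for large $d$. It suffices to
prove that $V_n\asymp r$.

Let $\varphi_1=1,\varphi_2,\dots$ be orthonormal eigenfunctions of $T$, so
that $\mathcal B=\{\sum_ic_i\varphi_i:\sum_ic_i^2/\mu_i\le1\}$. The projection
onto an eigenspace commutes with relabeling, so it has constant diagonal.
Hence $\sum_{i\le l}\varphi_i^2\equiv l$ whenever $l$ is the last index of an
eigenspace. We use two such indices. The first is $J=\#\{i:\mu_i>r\}$, which
satisfies $J^\theta/n\le r$. The second is the largest index $j$ attaining the
maximum in $r$, which satisfies $j\ge2$.

\paragraph{Regression.} Estimate the first $J$ coefficients by their empirical
averages, and the others by zero. The squared bias is at most $r$, and the
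variance is at most $J(1+\|f\|^2)/n\le2r$. Conversely, the functions
$\sqrt{r/j}\sum_{i\le j}\pm\varphi_i$ lie in $\mathcal B$. Changing one sign
changes the law of the data by a Kullback--Leibler divergence of $2nr/j\le2$.
Assouad's lemma \citep[Theorem~2.12]{Tsybakov} gives $R_n\gtrsim r$.

\paragraph{Testing.} Let $\Phi=(\varphi_1,\dots,\varphi_J)$. Split each sample
into two equal parts, discarding one observation if $n$ is odd. Let
$\Delta_1,\Delta_2$ be the two resulting differences of empirical means of
$\Phi$. They are independent, with a common mean $\delta$ and covariance
$\Sigma$. For a density $p\in2\mathcal B$, Bessel's inequality gives
\[
\|\EE_p\Phi\Phi^\top\|_F^2\le\sum_{i\le J}\|p\varphi_i\|^2=J\|p\|^2\le4J .
\]
Hence $\|\Sigma\|_F\lesssim\sqrt J/n\le r$. The statistic
$\Delta_1^\top\Delta_2$ has mean $|\delta|^2$ and variance
$2\delta^\top\Sigma\delta+\|\Sigma\|_F^2\lesssim r|\delta|^2+r^2$. We have
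$\delta=0$ under the null, and $|\delta|^2\ge\|p_1-p_2\|^2-16r$ in general.
Chebyshev's inequality gives $\epsilon_n^2\lesssim r$.

Conversely, let $f=\sqrt{cr/(j-1)}\sum_{i=2}^j\pm\varphi_i$, with independent
random signs and a small absolute constant $c$. Since $r<1/\log N$,
Hoeffding's inequality shows that $\max_\sigma|f(\sigma)|\le1$ with
probability at least $0.9$. Condition on this event. Then $p_1=1+f$ and
$p_2=1$ are densities in $2\mathcal B$ at squared distance $cr$. Let $f'$ be
an independent copy of $f$. The chi-squared divergence of the resulting
mixture from the law under $p_1=p_2=1$ is
\[
\EE(1+\ip f{f'})^n-1\le0.9^{-2}\exp\Bigl(\frac{n^2c^2r^2}{2(j-1)}\Bigr)-1
\le0.9^{-2}e^{c^2}-1<1 .
\]
The total variation distance is therefore less than $\frac12$, and
$\epsilon_n^2\ge cr$.

\paragraph{Kernel ridge regression.} Minimize the mean squared error on the
sample plus $\lambda\kappa_d\|f\|_{\mathcal F}^2$. By Theorem~1 of \citet{MR},
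applied to the feature map of $k_\nu/\kappa_d$, the risk over $\mathcal B$ is
at most
\[
\Bigl(1+\frac1{\kappa_d\lambda n}\Bigr)^2
\Bigl(\lambda+\frac1n\sum_i\frac{\mu_i}{\mu_i+\lambda}\Bigr).
\]
Let $\nu=O(d^{-2})$, so that $\tr T=1/\kappa_d=O(1)$, and take
$\lambda=j_0/n$. We have $\lambda=j_0^{-s+o(1)}$, where $s=s_\alpha(\gamma)$
in case (a) and $s=E_\alpha(x)/x$ in case (b). Since $\alpha\ge2$, we have
$s\ge1$. Both exponents are nondecreasing in their arguments, and
$s_\alpha(1)\le E_\alpha(x)/x$. Hence the two theorems, applied along
subsequences, give $\mu_i\le i^{-s+o(1)}$ uniformly for $i\ge j_0$. It follows
that $\sum_{i>j_0}\mu_i\le j_0^{1-s+o(1)}$; for $s=1$ we use the bound on the
trace instead. The sum in the display is therefore at most $j_0^{1+o(1)}$, and
the risk is at most $j_0^{1+o(1)}/n$, as required. \qed

\end{document}
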